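# Which controllers will selfish units run? Impossibility and uniqueness theorems for a DC microgrid trading game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Game-based controllers for DC microgrids treat the generation units as selfish, yet rely on each unit to run the controller it is given. We ask which controllers are self-enforcing, in the sense that no unit can improve its steady state by replacing its own. We use the linear microgrid and quadratic costs of Fu et al., without operating limits or side payments. References and current loads are private and unrestricted. Controllers may be nonlinear and may communicate freely. We require only that the steady state be continuous in the private data and that each unit keep authority over its own bus.

If the price falls with the total generated current, no such controller is self-enforcing. One exists if the price is fixed or is broadcast by a trusted meter. If the price is fixed and the costs have no line-current terms, every such self-enforcing controller has the steady state of one particular droop law. We compute the exact worst-case efficiency loss of this law for a natural weighted cost. With $n$ units it is a factor less than $n$, and the bound is sharp.

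## I. Introduction

The distributed generation units (DGUs) of a DC microgrid often have different owners, and recent controllers take the owners' interests into account [1], [2]. Fu et al. [1] model energy trading as an aggregative game in which the price falls with the total generated current. They propose a distributed controller that estimates this total by consensus and seeks a normalized Nash equilibrium. Related algorithms appear in [3], [4].

In these works selfishness determines the target, while the controller itself is obeyed. An owner, however, chooses both the converter voltage and the messages it sends. The equilibrium therefore predicts the owners' behavior only if none of them gains by changing the controller.

Three lines of research bear on this question.

The first adds *payments*. Groves taxes make efficient distributed algorithms incentive compatible [5], and are necessary for this on rich domains [6]. Marginal pricing alone can be manipulated [7]. These results do not describe what can be implemented when the trading rule is already fixed.

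The second studies *games among local characteristics*. It includes consistent conjectures [8], supply functions [9], their network versions [10], [11], and anticipating voltage controllers [12]. From this literature we take the idea that each agent's slope is a best response to the slope that the others present to it. There the form of the interaction is prescribed, so communication protocols are not covered.

The third is the *axiomatic theory of strategy-proof rules* [13]–[15]. We use its option sets, and the link between continuity and convexity found for voting in the plane in [13]. Our impossibility theorem is similar in spirit to [15], which treats generic interdependent values and finitely many alternatives.

We study all controllers at once, under the continuity and authority conditions of Definition 1. We impose no operating limits, and the private data range over all real values. For every connected grid we prove the following.

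1. With the price-responsive market of [1], no controller based on local measurements and messages is self-enforcing (Theorem 1).
2. With a fixed price and no line-current costs, exactly one steady-state behavior is self-enforcing, and it is a linear droop law (Theorems 2 and 4). Communication and nonlinearity add nothing.
3. The worst-case efficiency loss of this law has an exact formula, with sharp upper bound $n$ (Theorem 3).
4. For the full costs of [1], a stabilizing self-enforcing controller exists if the price is fixed or is broadcast by a trusted meter (Theorem 5).

The obstacle in Theorem 1 is thus that the units must learn the aggregate from one another. To our knowledge, neither this impossibility nor the characterization of droop control has appeared before.

Section II gives the model. Section III derives the necessary conditions and the efficiency loss, and Section IV constructs the controllers. Section V works out an example, and Section VI concludes.

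**Notations:** $\operatorname{col}$ stacks vectors, $\mathbf 1$ is the all-ones vector and $\mathbb I$ is the identity. Vector inequalities hold entrywise. We write $\|x\|_Q^2=x^\top Qx$, and $\|N\|$ is the spectral norm. The subscript $-i$ omits entry $i$.

## II. Model description

Consider $n\ge2$ DGUs on a connected graph with incidence matrix $B$. The dynamics are those of [1]:

$$
\begin{aligned}
L\dot I&=-V-RI+u,\\
C\dot V&=I+BI_l-Z_L^{-1}V-I_L,\\
L_l\dot I_l&=-R_lI_l-B^\top V.
\end{aligned}\tag{1}
$$

Here $u$, $I$, $V$ and $I_l$ are the inputs, generated currents, bus voltages and line currents. The matrices $L,C,L_l,R,R_l,Z_L$ are diagonal and positive definite. Put

$$d=I_L,\qquad g_i=1/Z_{L,i}>0,\qquad Y=BR_l^{-1}B^\top+Z_L^{-1}\succ0 .$$

A steady state of (1) is determined by $V$. If line $k$ joins $i$ to $j$, the current leaving bus $i$ on it is $F_{ik}=(V_i-V_j)/R_{l,k}$. With $J=YV$ and $S=g^\top V$, we have

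$$
\begin{gathered}
J_i=g_iV_i+\sum_{k\text{ at }i}F_{ik},\qquad I_i=J_i+d_i,\qquad u_i=V_i+R_iI_i,\\
\sigma\triangleq\mathbf 1^\top I=S+\mathbf 1^\top d .
\end{gathered}\tag{2}
$$

DGU $i$ manages a possibly empty set $\mathcal E_i$ of its adjacent lines. Its cost is [1]

$$
\begin{aligned}
f_i={}&\frac{\alpha_{u_i}}2(u_i-u_i^r)^2+\frac{\alpha_{I_i}}2(I_i-I_i^r)^2+\frac{\alpha_{V_i}}2(V_i-V_i^r)^2\\
&+\sum_{k\in\mathcal E_i}\frac{\alpha_k}2(I_{l,k}-I_{l,k}^r)^2-(l-p_r\sigma)V_i^rI_i .
\end{aligned}\tag{3}
$$

The weights and the rated voltages $V_i^r$ are positive. The price is $l-p_r\sigma$, with $p_r\ge0$. The case $p_r>0$ is the market of [1], and $p_r=0$ is a fixed price.

Let $F_i=\operatorname{col}\{F_{ik}\}_{k\in\mathcal E_i}$, $x_i=\operatorname{col}\{V_i,I_i,F_i\}$ and $w_i=p_rV_i^r$. At steady state, after completing the square and dropping a constant,

$$
f_i=\tfrac12\|x_i-\bar x_i\|_{Q_i}^2+w_iI_i\sigma,\qquad
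Q_i=\operatorname{diag}\left\{\begin{bmatrix}a_i&b_i\\ b_i&c_i\end{bmatrix},\{\alpha_k\}_{k\in\mathcal E_i}\right\}\succ0,\tag{4}
$$

where

$$a_i=\alpha_{V_i}+\alpha_{u_i},\qquad b_i=\alpha_{u_i}R_i,\qquad c_i=\alpha_{I_i}+\alpha_{u_i}R_i^2 .$$

The point $\bar x_i=\operatorname{col}\{\bar V_i,\bar I_i,\bar F_i\}$ is an invertible affine function of the references $u_i^r$, $I_i^r$ and $I_{l,k}^r$, $k\in\mathcal E_i$. These references and the local current load are private. We call $\theta_i=(\bar x_i,d_i)\in\mathbb R^{3+|\mathcal E_i|}$ the *type* of DGU $i$. All other data are fixed and public.

A *scheme* assigns a controller to each DGU. Controller $i$ may use $\theta_i$ and the public data. It measures $I_i$, $V_i$ and the adjacent line currents, and it may exchange arbitrary messages with the other controllers. For each $\theta$, the closed loop is assumed to settle at a steady state, that is, a constant solution. We denote its voltage vector by $\Phi(\theta)$.

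Now let DGU $i$ choose its input and messages freely, while the others keep their controllers. Let $\mathcal R_i$ be the set of voltage vectors of all resulting steady states. Then

$$\mathcal R_i\text{ depends only on }\theta_{-i},\qquad\text{and}\qquad\Phi(\theta)\in\mathcal R_i .\tag{5}$$

Indeed, a change $\delta$ in $d_i$ is offset by adding $\delta$ to $I_i$ and $R_i\delta$ to $u_i$, and this changes nothing that the others measure. Property (5) is all that Theorems 1 and 2 use about the structure of a scheme.

For given $\theta$, the cost (4) depends on $V$ only through

$$y_i(V)=\operatorname{col}\{V_i,\,H_i,\,F_i,\,S\},\qquad H_i=J_i-\mathbf 1^\top F_i .$$

Here $H_i$ is the current into the local impedance and the adjacent lines outside $\mathcal E_i$. **The entry $S$ is omitted when $p_r=0$.**

**Definition 1 (Admissible scheme).** A scheme is *admissible* if the following hold for all $i$ and $\theta$.

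- **(H1) Continuity.** The map $\Phi(\cdot,\theta_{-i})$ is continuous.
- **(H2) Self-enforcement.** The point $\Phi(\theta)$ minimizes $f_i$ over $\mathcal R_i$.
- **(H3) Authority.** For every nonzero $\omega\ge0$, the function $\omega^\top y_i$ is unbounded above and below on $\mathcal R_i$.

Condition (H2) says that obedience is an ex-post Nash equilibrium at steady state. Condition (H3) says that the others do not cancel or reverse the action of a DGU on its own bus. It holds, for example, when they keep constant inputs or run droop laws, since all entries of $y_i$ then increase with $V_i$.

If $p_r=0$ and $\mathcal E_i=\emptyset$, then $y_i=\operatorname{col}\{V_i,J_i\}$. In this case (H3) follows from a weak plug-and-play requirement: the grid has some steady state whenever DGU $i$ is replaced by a voltage source, a current source or a linear droop source.

**Remark 1.** Suppose the controllers are linear and time invariant, with the types entering as constant inputs and $\Phi$ affine. The sets $\mathcal R_i(\theta_{-i})$ are then parallel affine subspaces. Thus (H2) consists of an affine identity in $\theta$ and a sign condition independent of $\theta$. For such schemes, it suffices to assume (H2) on one nonempty open set of types.

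## III. Problem analysis

We first show that the equilibrium targeted in [1] can be manipulated, whatever the weights $r_i>0$ that define it. This argument is local, so it allows the voltage and line limits of [1].

Fix $d$ and write $x_i=X_iV+\text{const}$. Where the limits are inactive, the normalized equilibrium solves $\sum_ir_iX_i^\top\nabla_{x_i}f_i=0$. This equation has the form

$$\Xi V=\sum_ir_iX_i^\top Q_i\bar x_i+\text{const}.$$

Positive definiteness of the pseudo-gradient Jacobian, as required in [1], gives $\Xi+\Xi^\top\succ0$.

**Proposition 1 (Manipulability).** *Let $\Xi+\Xi^\top\succ0$. Every nonempty open set of references on which the limits are inactive contains a profile at which some DGU lowers its cost by using false references in the computation of the normalized equilibrium.*

*Proof.* On this set, $V=\sum_jM_j\bar x_j+\text{const}$ with $M_j=r_j\Xi^{-1}X_j^\top Q_j$. If no DGU gains anywhere in the set, then $M_i^\top\nabla_Vf_i=0$ throughout it. Differentiating with respect to the references gives

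$$M_i^\top(\nabla_V^2f_i)M_j=0\quad(j\ne i),\qquad M_i^\top(\nabla_V^2f_i)M_i=(X_iM_i)^\top Q_i .$$

The symmetric part of $\Xi^{-1}$ is positive definite, so $X_iM_i$ has the rank of $X_i$. This rank is at least two, because $V_i$ and $J_i$ are linearly independent functions of $V$. Hence the block matrix $[M_i^\top(\nabla_V^2f_i)M_j]_{i,j}$ has rank at least $2n$. But it factors through $\mathbb R^n$, a contradiction. ∎

We now turn to arbitrary schemes. Let $D_i=y_i(\mathcal R_i)$ be the set of options of DGU $i$. The next result is a version of the Bunt–Motzkin theorem on the convexity of Chebyshev sets. Our quadratic form may be indefinite, so we give the duality argument in full.

**Proposition 2 (Convex options).** *Under (H1) and (H2), the set $D_i$ is closed and convex. Moreover, for every $y\in D_i$ and every $d_i\in\mathbb R$, there is an $\bar x_i$ such that $y_i(\Phi(\theta))=y$.*

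*Proof.* Fix $\theta_{-i}$. Up to a term independent of $y$, the cost is $q(y)-\eta^\top y$, where

$$q(y)=\tfrac12\|\operatorname{col}\{V_i,J_i,F_i\}\|_{Q_i}^2+w_iJ_iS .$$

For fixed $d_i$, the entries of $\eta$ other than the $S$-entry form an invertible affine function of $\bar x_i$. If $p_r>0$, the $S$-entry is $-w_id_i$, so $\theta_i\mapsto\eta$ is an affine bijection. If $p_r=0$, fix any $d_i$ and use the bijection $\bar x_i\mapsto\eta$.

In both cases, $P(\eta)=y_i(\Phi(\theta))$ is continuous and attains the maximum in

$$\varphi(\eta)=\max_{y\in D_i}\,\{\eta^\top y-q(y)\}.$$

The function $\varphi$ is finite and convex, and every maximizer is a subgradient. If $\xi\in\partial\varphi(\eta)$, monotonicity of the subdifferential gives $(P(\eta+th)-\xi)^\top h\ge0$ for all $h$ and $t>0$. Letting $t\to0$ yields $\xi=P(\eta)$. Thus $\partial\varphi(\eta)=\{P(\eta)\}$, and the maximizer is unique.

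Let $U$ be the relative interior of the domain of the conjugate $\varphi^*$. Since $\varphi^*\le q$ on $D_i$, we have $D_i\subseteq\overline U$. At each $y\in U$, the function $\varphi^*$ has a subgradient $\eta$, and then $y\in\partial\varphi(\eta)$ [16, Theorems 23.4 and 23.5]. Hence $y=P(\eta)$, and

$$U\subseteq D_i\subseteq\overline U .$$

Let $W$ be the subspace parallel to the affine hull of $U$. A point $y=P(\eta)\in U$ is the unique minimizer of $q-\eta^\top(\cdot)$ on the relatively open set $U$. Therefore $q$ is positive definite on $W$.

Now take any $y\in\overline U$ and any $\eta\in\nabla q(y)+W^\perp$. Then $y$ is the unique minimizer of $q-\eta^\top(\cdot)$ on $\overline U$. The point $P(\eta)$ minimizes this function on $D_i$, hence on its closure $\overline U$. So $P(\eta)=y$. This proves $D_i=\overline U$, and also the second claim when $p_r=0$.

If $p_r>0$, the form $q$ vanishes on the $S$-axis, so this axis is not contained in $W$. Hence $W^\perp$ contains a vector with nonzero $S$-entry. We can therefore prescribe the $S$-entry of $\eta$, and with it $d_i$. ∎

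Let $\Delta_i$ be the simplex of vectors $m=\operatorname{col}\{m_V,m_H,m_F,m_S\}\ge0$ with $\mathbf 1^\top m=1$. Put $m_J=m_H+\mathbf 1^\top m_F$, and read $m_S=0$ when $p_r=0$. Thus $m_V+m_J+m_S=1$.

Let $\mathcal M_i(\theta_{-i})$ be the set of $m\in\Delta_i$ such that $D_i$ contains a half-line with direction $m$ or $-m$.

**Proposition 3 (Local law).** *Let the scheme be admissible. For all $i$ and $\theta$, there is an $m$ in the convex hull of $\mathcal M_i(\theta_{-i})$ such that, at $\Phi(\theta)$,*

$$\operatorname{col}\{m_V,m_J,m_F\}^\top Q_i(x_i-\bar x_i)+w_i(m_J\sigma+m_SI_i)=0.\tag{6}$$

*Proof.* The set $\{y-z: y\in D_i,\ z\ge0\}$ is convex. If it were not the whole space, it would lie in a half-space $\omega^\top y\le\text{const}$ with $\omega\ne0$. Necessarily $\omega\ge0$, which contradicts (H3).

Hence $D_i$ contains a point $y^t\ge t\mathbf 1$ for every $t>0$. Since $D_i$ is closed and convex, any limit point $m^+$ of $y^t/\mathbf 1^\top y^t$ as $t\to\infty$ is a recession direction. Likewise, $-m^-$ is a recession direction for some $m^-\in\Delta_i$.

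By (H2), the derivative of $f_i$ at $y_i(\Phi(\theta))$ is nonnegative along $m^+$ and nonpositive along $m^-$. It therefore vanishes along some convex combination $m$. This is (6). ∎

We rewrite (6) in network form. Substitute $I_i=g_iV_i+\sum_kF_{ik}+d_i$, leave $\sigma$ as it is, and divide by

$$\rho_i(m)=a_im_V+b_im_J+g_i(b_im_V+c_im_J+w_im_S),$$

which is positive on $\Delta_i$. This gives

$$\Lambda_iV+\gamma_i\sigma=e_i,\qquad \Lambda_iV\triangleq V_i+\sum_{j\text{ adjacent to }i}\beta_{ij}(V_i-V_j).\tag{7}$$

The coefficients $\beta_{ij}\ge0$ and $\gamma_i=w_im_J/\rho_i\ge0$ depend only on $m$, while $e_i$ depends only on $m$ and $\theta_i$. All are continuous in $m\in\Delta_i$. So $\beta_{ij}$ and $\gamma_i$ are uniformly bounded, and $e_i$ is bounded when $\theta_i$ is fixed, however $m$ varies with the other types.

The rows $\Lambda_j$ satisfy a maximum principle. For any real $e$,

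$$\Lambda_jV\le e\ \text{ for all }j\ne i\quad\Longrightarrow\quad\max_jV_j\le\max\{V_i,e\}.\tag{8}$$

Indeed, $V_j\le\Lambda_jV$ at a maximizing index. Applying (8) to $-V$ gives the corresponding minimum principle.

**Theorem 1 (Impossibility).** *If $p_r>0$, no scheme is admissible.*

*Proof.* Suppose that one is.

*Step 1: every DGU responds to the price.* Fix $i$, $\theta_{-i}$, $d_i$ and $m\in\mathcal M_i(\theta_{-i})$. Assume that $y^0+tm\in D_i$ for $t\ge0$. The case of direction $-m$ is symmetric. By Proposition 2, choose $\bar x_i(t)$ so that $V=\Phi(\theta)$ satisfies $y_i(V)=y^0+tm$.

Since $m_S\ge0$, the total $\sigma$ is bounded below as $t\to\infty$. By (7), $\Lambda_jV\le O(1)$ for $j\ne i$. Since $V_i=tm_V+O(1)$, (8) gives

$$V_j\le tm_V+O(1)\qquad\text{for all }j.$$

Hence all the currents $F_{ik}$ leaving bus $i$ are bounded below, and

$$J_i\ge g_itm_V-O(1),\qquad S\le(\mathbf 1^\top g)\,tm_V+O(1).$$

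Dividing by $t$ gives $m_J\ge g_im_V$ and $m_S\le(\mathbf 1^\top g)m_V$. Since $m_V+m_J+m_S=1$,

$$m_J\ge\frac{g_i}{1+g_i+\mathbf 1^\top g}.$$

This bound passes to convex combinations. Thus there is a $\underline\gamma>0$ such that, for all $i$ and $\theta$, the law (7) holds with $\gamma_i\ge\underline\gamma$.

*Step 2: one DGU can change the price without changing its own $y_i$.* Fix $i$, $\theta_{-i}$ and $y\in D_i$. Let $d_i=t\to\infty$. By Proposition 2, choose $\bar x_i(t)$ so that $y_i(\Phi(\theta))=y$. Then $V_i$ and $S$ are constant, and $\sigma=t+O(1)$. By Step 1,

$$\Lambda_jV\le-\underline\gamma t+O(1)\qquad(j\ne i).\tag{9}$$

By (8), all voltages are bounded above. Since $g^\top V=S$ is constant and $g>0$, they are also bounded below. So $\Lambda_jV$ is bounded, which contradicts (9). ∎

**Remark 2.** The other DGUs must respond to the true price. That price depends on $d_i$, which they can learn only from DGU $i$. Theorem 1 shows that no estimator of $\sigma$ resolves this conflict under (H1) and (H3), whatever its speed or communication graph.

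For the rest of this section, let $p_r=0$ and $\mathcal E_i=\emptyset$ for all $i$. Then (6) is a droop law:

$$I_i-\bar I_i=-\kappa_i(V_i-\bar V_i),\qquad \kappa_i=\chi_i\!\left(\frac{m_V}{m_J}\right),\qquad \chi_i(z)=\frac{a_iz+b_i}{b_iz+c_i}.\tag{10}$$

The function $\chi_i$ increases strictly from $b_i/c_i$ to $a_i/b_i$ on $[0,\infty]$. So far the gain $\kappa_i$ may depend on all the types. We will show that it cannot.

For $\kappa>0$, let $\zeta_i(\kappa)$ be the Thévenin resistance at bus $i$ when the other DGUs have gains $\kappa_j$. It is the $(i,i)$ entry of $(Y+K_{-i})^{-1}$, where $K_{-i}$ is $\operatorname{diag}\{\kappa_j\}$ with entry $i$ set to zero. Equivalently,

$$\frac1{\zeta_i(\kappa)}=\min_{v:\,v_i=1}\Big\{v^\top Yv+\sum_{j\ne i}\kappa_jv_j^2\Big\}.\tag{11}$$

Define $T_i(\kappa)=\chi_i(\zeta_i(\kappa))$. The next proof is a standard argument for order-reversing maps on a cone.

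**Proposition 4 (Consistent gains).** *The map $T$ has a unique fixed point $\kappa^*>0$, and its iterates converge to $\kappa^*$ from every positive initial vector. Moreover, if $0<\underline\kappa\le\overline\kappa$ and*

$$T(\overline\kappa)\le\underline\kappa,\qquad\overline\kappa\le T(\underline\kappa),\tag{12}$$

*then $\underline\kappa=\overline\kappa=\kappa^*$.*

*Proof.* By (11), $T$ is continuous and order reversing. For $\lambda>1$, (11) and $Y\succ0$ give $\zeta_i(\lambda\kappa)>\zeta_i(\kappa)/\lambda$. Also $\chi_i(z/\lambda)\ge\chi_i(z)/\lambda$. Hence $T(\lambda\kappa)>T(\kappa)/\lambda$.

Assume (12), and let $\lambda=\max_j\overline\kappa_j/\underline\kappa_j$. If $\lambda>1$, then

$$\underline\kappa\ge T(\overline\kappa)\ge T(\lambda\underline\kappa)>T(\underline\kappa)/\lambda\ge\overline\kappa/\lambda,$$

which contradicts the definition of $\lambda$. So $\underline\kappa=\overline\kappa$, and this vector is a fixed point.

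The values of $T$ lie in a compact box of positive vectors. The entrywise lower and upper limits of any sequence of iterates satisfy (12), which proves convergence and existence. The entrywise minimum and maximum of two fixed points also satisfy (12), which proves uniqueness. ∎

From now on, $K=\operatorname{diag}\{\kappa_i^*\}$ and $G=(Y+K)^{-1}$.

**Theorem 2 (Characterization of droop control).** *Let $p_r=0$ and $\mathcal E_i=\emptyset$ for all $i$. Every admissible scheme has the steady state*

$$\Phi^*(\theta)=G\,(K\bar V+\bar I-d),$$

*which is that of the droop laws (10) with the constant gains $\kappa^*$.*

*Proof.* Let $\underline\kappa_i$ and $\overline\kappa_i$ be the infimum and supremum of $\chi_i(m_V/m_J)$ over all $\theta_{-i}$ and all $m\in\mathcal M_i(\theta_{-i})$. They are positive and finite. By Proposition 3, for every $\theta$ the laws (10) hold with some $\kappa\in[\underline\kappa,\overline\kappa]$.

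Fix $i$, $\theta_{-i}$, $d_i$ and $m\in\mathcal M_i(\theta_{-i})$. By Proposition 2, choose $\bar x_i(t)$ so that $y_i(\Phi(\theta))$ runs along a half-line $y^0\pm tm$. The other types are fixed, so

$$J_j+\kappa_j(t)V_j=O(1)\qquad(j\ne i).$$

The matrices $(Y+K_{-i}(t))^{-1}$ are uniformly bounded, and therefore

$$V_i=\zeta_i(\kappa(t))\,J_i+O(1).$$

Divide by $\pm t$ and pass to a subsequence along which $\kappa(t)\to\kappa'\in[\underline\kappa,\overline\kappa]$. We obtain $m_V=\zeta_i(\kappa')m_J$. In particular $m_J>0$, and

$$T_i(\overline\kappa)\le\chi_i(m_V/m_J)\le T_i(\underline\kappa).$$

Taking the infimum and supremum gives (12). By Proposition 4, $\underline\kappa=\overline\kappa=\kappa^*$. Hence (10) holds with the gains $\kappa^*$ at every $\theta$. Solving it together with $I=YV+d$ gives $\Phi^*$. ∎

By Theorem 2, the inefficiency of $\Phi^*$ is shared by all admissible schemes. We measure each cost from its unconstrained minimum, as in (4), and use the weights

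$$r_i=(a_ic_i-b_i^2)^{-1/2}.$$

These make $\sum_ir_if_i$ independent of the scale of each cost, and they are equal for identical DGUs. Since $p_r=0$, the minimizer of this sum is the normalized equilibrium with weights $r$.

Define $\mu_i>0$ and the symmetric matrix $N$ by

$$\mu_i^2=r_i\big(a_i-2b_i\kappa_i^*+c_i(\kappa_i^*)^2\big),\qquad N_{ij}=\mu_i\mu_jG_{ij}\ \ (i\ne j),\qquad N_{ii}=0 .$$

**Theorem 3 (Efficiency loss).** *Let $p_r=0$ and $\mathcal E_i=\emptyset$ for all $i$. The least constant $\Gamma$ such that*

$$\sum_ir_if_i(\Phi^*(\theta))\le\Gamma\,\min_V\sum_ir_if_i(V)\qquad\text{for all }\theta$$

*is $\Gamma=1+\|N\|^2$. It satisfies $1<\Gamma<n$. Its supremum over all grids and cost weights with $n$ DGUs is $n$.*

*Proof.* Replace $Q_i$ by $r_iQ_i$. This leaves $\chi_i$, $\kappa^*$ and $\mu_i$ unchanged, and makes $\det Q_i=1$. Write $\kappa=\kappa^*$ and $z_i=\zeta_i(\kappa)$, so that $G_{ii}=z_i/(1+\kappa_iz_i)$.

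*The formula.* Put

$$\tau_i=\frac{\operatorname{col}\{z_i,1\}}{1+\kappa_iz_i},\qquad\nu_i=\operatorname{col}\{1,-\kappa_i\}.$$

These vectors are $Q_i$-orthogonal because $\kappa_i=\chi_i(z_i)$. Moreover, $\|\nu_i\|_{Q_i}=\mu_i$ and $|\det[\tau_i\ \nu_i]|=1$. Hence $\|\tau_i\|_{Q_i}=1/\mu_i$.

At $\Phi^*(\theta)$ we have $x_i-\bar x_i=s_i\nu_i/\mu_i$ for some $s\in\mathbb R^n$, and every $s$ occurs for some $\theta$. Write an arbitrary voltage vector as $V=\Phi^*(\theta)+G\operatorname{diag}\{\mu_j\}\,\xi$. Using $YG=\mathbb I-KG$, we find

$$x_i-\bar x_i=\xi_i\,\mu_i\tau_i+(s+N\xi)_i\,\nu_i/\mu_i .$$

Twice the total cost is thus $\|\xi\|^2+\|s+N\xi\|^2$. It equals $\|s\|^2$ at $\xi=0$, and its minimum is $s^\top(\mathbb I+N^2)^{-1}s$. So $\Gamma=1+\|N\|^2$. Since $G$ is not diagonal, $\Gamma>1$.

*The upper bound.* From $G=G(Y+K)G$ and $Y\succ0$, we get

$$\sum_{j\ne i}\kappa_jG_{ij}^2<G_{ii}-\kappa_iG_{ii}^2=\frac{z_i}{(1+\kappa_iz_i)^2}.$$

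We also have

$$\mu_i^{-2}=\|\tau_i\|_{Q_i}^2=\frac{b_iz_i+c_i}{1+\kappa_iz_i},\qquad
\kappa_i(b_iz_i+c_i)^2=(a_iz_i+b_i)(b_iz_i+c_i)\ge z_i,$$

where the inequality uses $a_ic_i\ge1$. With $\pi_j=\kappa_j/\mu_j^2>0$, it follows that

$$\sum_jN_{ij}^2\pi_j<\frac{\mu_i^2z_i}{(1+\kappa_iz_i)^2}=\frac{z_i}{\mu_i^2(b_iz_i+c_i)^2}\le\pi_i .$$

The symmetric nonnegative matrix $[N_{ij}^2]$ therefore has spectral radius less than one. Testing it on $\mathbf 1$ gives $\sum_{i,j}N_{ij}^2<n$.

Let $\lambda$ be an eigenvalue of $N$. Since $\operatorname{tr}N=0$, the other eigenvalues sum to $-\lambda$. By the Cauchy–Schwarz inequality,

$$\lambda^2+\frac{\lambda^2}{n-1}\le\sum_{i,j}N_{ij}^2<n.$$

Hence $\|N\|^2<n-1$.

*Sharpness.* Take a ring of identical DGUs, or a single line if $n=2$, with

$$\alpha_{u_i}=\alpha_{V_i}=\tfrac12,\qquad\alpha_{I_i}=1,\qquad R_i=R_{l,k}=g_i=\delta .$$

By uniqueness and symmetry, $\kappa^*=\kappa_0\mathbf 1$, where $\kappa_0$ is the root of the increasing function $t\mapsto t-T_1(t\mathbf 1)$. As $\delta\to0$, this function tends pointwise to $t-1/((n-1)t)$. Thus $\kappa_0\to(n-1)^{-1/2}$. It follows that

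$$G\to\frac{\sqrt{n-1}}n\,\mathbf 1\mathbf 1^\top,\qquad\mu_i^2\to\frac n{n-1},\qquad N\to\frac{\mathbf 1\mathbf 1^\top-\mathbb I}{\sqrt{n-1}} .$$

Therefore $\Gamma\to n$. ∎

## IV. Algorithm design and analysis

We now construct admissible controllers. In the setting of Theorem 2, take the static law

$$u_i=R_iI_i+\bar V_i-(I_i-\bar I_i)/\kappa_i^* .\tag{13}$$

By Proposition 4, the gains can be tuned without messages. In each round, every DGU measures the Thévenin resistance $z_i$ at its bus, and then all set $\kappa_i=\chi_i(z_i)$.

**Theorem 4 (Droop implementation).** *Let $p_r=0$ and $\mathcal E_i=\emptyset$ for all $i$. The scheme (13) is admissible, and its steady state is globally exponentially stable. If one DGU instead applies any bounded measurable input, the lower limit of the time average of its cost (3) is at least its cost at that steady state.*

*Proof.* The closed loop is (1) with $R$ replaced by $K^{-1}$ and a constant input. Denote deviations from the steady state by tildes. Then

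$$\frac{d}{dt}\,\frac12\big(\|\tilde I\|_L^2+\|\tilde V\|_C^2+\|\tilde I_l\|_{L_l}^2\big)=-\|\tilde I\|_{K^{-1}}^2-\|\tilde V\|_{Z_L^{-1}}^2-\|\tilde I_l\|_{R_l}^2,$$

which proves exponential stability.

The map $\Phi^*$ is linear, so (H1) holds. The set $\mathcal R_i$ is a line along which $y_i$ has direction $\operatorname{col}\{\zeta_i(\kappa^*),1\}>0$, so (H3) holds. The law (10) says that the derivative of the convex function $f_i$ along this line vanishes at $\Phi^*(\theta)$. This gives (H2).

Under a bounded deviation the state is bounded, by the same energy argument. Average the linear equations over $[0,t]$. Every limit point of the averaged state and input, as $t\to\infty$, is a steady state with $V\in\mathcal R_i$. The cost (3) is convex when $p_r=0$, so Jensen's inequality and (H2) give the last claim. ∎

We return to the full cost (3). A *scheme with a trusted price* is defined as before, except that every controller also receives the true value of $\sigma$. The set $\mathcal R_i$ may now depend on $d_i$, so (5) can fail. Definition 1 still applies.

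**Theorem 5 (Existence for the full costs).** *Let the sets $\mathcal E_i$ be arbitrary. If $p_r=0$, there is an admissible scheme. If $p_r>0$, there is an admissible scheme with a trusted price. In both cases the controllers can be chosen linear, with no messages between DGUs, and with a globally exponentially stable steady state.*

*Proof. Step 1: consistent directions.* Choose any $m^j\in\Delta_j$ for each $j$, and form the laws (7). For a given $i$, consider the homogeneous equations

$$\Lambda_jv+\gamma_j\,g^\top v=0\qquad(j\ne i).\tag{14}$$

By the maximum and minimum principles, the linear map $v\mapsto(v_i,\{\Lambda_jv\}_{j\ne i})$ is injective, hence invertible. Define $h$ and $\psi$ by

$$h_i=1,\quad\Lambda_jh=0,\qquad\qquad\psi_i=0,\quad\Lambda_j\psi=\gamma_j\qquad(j\ne i).$$

The same principles give $0\le h\le\mathbf 1$ and $\psi\ge0$. In fact $h_j<1$ for $j\ne i$, since $h_j=1$ would imply $\Lambda_jh\ge1$.

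Equations (14) are equivalent to $v=v_ih-(g^\top v)\psi$. Their solutions therefore form the line spanned by

$$v^i=h-\frac{g^\top h}{1+g^\top\psi}\,\psi .$$

This vector satisfies $v^i_i=1$, $v^i_j<1$ for $j\ne i$, and $g^\top v^i=g^\top h/(1+g^\top\psi)>0$. Hence every entry of $y_i(v^i)$ is positive. The map

$$(m^1,\dots,m^n)\mapsto\left(\frac{y_i(v^i)}{\mathbf 1^\top y_i(v^i)}\right)_{i=1}^n$$

is a continuous map of $\prod_i\Delta_i$ into itself. By Brouwer's theorem it has a fixed point, which we use from now on. It does not depend on the types.

*Step 2: admissibility.* The matrix $\Lambda$ with rows $\Lambda_i$ is a strictly diagonally dominant M-matrix, so $\Lambda^{-1}\ge0$. Thus $1+g^\top\Lambda^{-1}\gamma>0$, and $\Lambda+\gamma g^\top$ is invertible. The $n$ laws (7) have a unique solution $\Phi(\theta)$, which is linear in $\theta$. This gives (H1).

Suppose each controller enforces exactly its own law at steady state, as Step 3 will arrange. Then $\mathcal R_i=\Phi(\theta)+\mathbb Rv^i$, and (H3) follows from $y_i(v^i)>0$.

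Along this line, $f_i$ is quadratic with leading coefficient $q(y_i(v^i))$. This coefficient is positive, because $J_i$ and $S$ are both positive at $v^i$. Since $m^i$ is proportional to $y_i(v^i)$, the law (6) says that the derivative of $f_i$ along the line vanishes at $\Phi(\theta)$. This proves (H2).

*Step 3: a stable realization.* Use the controllers

$$
\begin{aligned}
\dot u_i&=\varepsilon_1(\hat V_i-V_i),\\
\dot{\hat V}_i&=\varepsilon_2(e_i-\Lambda_iV-\gamma_i\hat\sigma_i),\\
\dot{\hat\sigma}_i&=\varepsilon_3(\sigma-\hat\sigma_i).
\end{aligned}\tag{15}
$$

In $\Lambda_iV$, each difference $V_i-V_j$ is replaced by the line resistance times the measured outgoing current. The two agree at steady state. When $p_r=0$, we have $\gamma=0$ and omit $\hat\sigma$. At steady state, controller $i$ imposes exactly its law (7).

We use the linear singular perturbation theorem [17, Theorem 11.4]: if $A_{11}$ and the reduced matrix $A_{22}-A_{21}A_{11}^{-1}A_{12}$ are Hurwitz, then

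$$\begin{bmatrix}A_{11}&A_{12}\\ \varepsilon A_{21}&\varepsilon A_{22}\end{bmatrix}$$

is Hurwitz for all sufficiently small $\varepsilon>0$.

The plant (1) is exponentially stable for constant $u$. Close the three loops of (15) in order. The successive reduced matrices are

$$-(\mathbb I+RY)^{-1},\qquad-\Lambda,\qquad-\mathbb I-\mathbf 1g^\top\Lambda^{-1}\operatorname{diag}\{\gamma_i\}.$$

The first is Hurwitz because $RY$ is similar to a positive definite matrix. The second is Hurwitz by Gershgorin's theorem. The third has eigenvalues $-1$ and $-1-g^\top\Lambda^{-1}\gamma$. Choosing $\varepsilon_1$, then $\varepsilon_2$, then $\varepsilon_3$ small enough completes the proof. ∎

Together, Theorems 1 and 5 show that, without a trusted price, **an admissible scheme exists if and only if $p_r=0$.**

## V. Numerical example

We evaluate the formulas on a ring of four identical DGUs, with a fixed price and no line-current costs. The parameters are typical of those in [1]:

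$$\alpha_I=10.5,\quad\alpha_V=0.8,\quad\alpha_u=1.3,\quad R=17\ \mathrm{m\Omega},\quad R_l=65\ \mathrm{m\Omega},\quad Z_L=20\ \Omega .$$

For a common gain $\kappa$, put $s=\kappa+1/Z_L$. The spectrum of the ring gives

$$G_{ii}=\frac14\left(\frac1s+\frac2{s+2/R_l}+\frac1{s+4/R_l}\right),\qquad\frac1\zeta=\frac1{G_{ii}}-\kappa .$$

Solving $\kappa=\chi(\zeta)$ yields $\kappa^*\approx0.2315$ A/V and $\zeta\approx1.15\ \Omega$. Then $\mu^2\approx0.565$ and

$$\|N\|=\mu^2(1/s-G_{ii})\approx1.49,\qquad\Gamma\approx3.23 .$$

This worst case occurs when all four DGUs have the same type. Under any admissible scheme, each then bears about $3.23$ times the cost (4) that it would bear at the optimum. The loss comes from free riding. On a stiff grid, voltage support benefits all the units, while the supporting unit alone pays for the current.

## VI. Conclusion

We have determined when the trading costs of [1] admit a controller that selfish units would keep, assuming continuity, authority and unrestricted private data, with no operating limits or side payments. Such a controller exists if the price is fixed or comes from a trusted meter. It does not exist if a responsive price must be reconstructed from messages. With a fixed price and no line-current costs, its steady state is necessarily that of one droop law, whose efficiency loss can approach a factor $n$.

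We have not proved uniqueness with line-current costs or with a trusted price. Operating limits are covered only by Proposition 1. Extending the characterization to these cases, and to nonlinear schemes on bounded sets of types, remains open.

## References

[1] Z. Fu, M. Cucuzzella, C. Cenedese, W. Yu, and J. M. A. Scherpen, "A distributed control framework for the optimal operation of DC microgrids," arXiv preprint, April 2022.

[2] M. Cucuzzella et al., "Distributed control of DC grids: integrating prosumers motives," arXiv:1912.07341.

[3] C. De Persis and N. Monshizadeh, "A feedback control algorithm to steer networks to a Cournot-Nash equilibrium," arXiv:1803.03593.

[4] G. Carnevale, F. Fabiani, F. Fele, K. Margellos, and G. Notarstefano, "Tracking-based distributed equilibrium seeking for aggregative games," arXiv:2210.14547.

[5] D. C. Parkes and J. Shneidman, "Distributed implementations of Vickrey-Clarke-Groves mechanisms," in *Proc. AAMAS*, 2004.

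[6] T. Tanaka, F. Farokhi, and C. Langbort, "Faithful implementations of distributed algorithms and control laws," arXiv:1309.4372.

[7] P. Jacquot, "DLMP-based coordination procedure for decentralized demand response under distribution network constraints," arXiv:2004.06004.

[8] T. F. Bresnahan, "Duopoly models with consistent conjectures," *American Economic Review*, vol. 71, 1981.

[9] P. D. Klemperer and M. A. Meyer, "Supply function equilibria in oligopoly under uncertainty," *Econometrica*, vol. 57, 1989.

[10] S. Malamud and M. Rostek, "Decentralized exchange," *American Economic Review*, vol. 107, 2017.

[11] M. Bizzarri, "Multilateral market power in input-output networks," arXiv:2603.21932.

[12] Z. Liu et al., "Signal-anticipation in local voltage control in distribution systems," *IEEE Transactions on Smart Grid*, vol. 11, 2020.

[13] H. Peters, H. van der Stel, and T. Storcken, "Range convexity, continuity, and strategy-proofness of voting schemes," *Zeitschrift für Operations Research*, vol. 38, 1993.

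[14] S. Barberà and M. O. Jackson, "Strategy-proof exchange," *Econometrica*, vol. 63, 1995.

[15] P. Jehiel, M. Meyer-ter-Vehn, B. Moldovanu, and W. R. Zame, "The limits of ex post implementation," *Econometrica*, vol. 74, 2006.

[16] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[17] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
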